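\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\title{The Trade-off Between Strong and Weak Thresholds in Error Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vector $f\in\mathbf{R}^n$ is to be recovered from $y=Af+e$, where $A$ is an $m\times n$ Gaussian matrix, by minimizing a penalty of $y-Ax$. For large $m/n$, Wang, Xu and Tang showed that replacing $l_1$ by $l_p$ ($p<1$) raises the correctable fraction $\beta$ of arbitrary errors from $\beta_1=0.239\ldots$ towards $\frac12$. It also lowers the correctable fraction $\rho$ of errors with fixed support and signs from $1$ to $\frac23$. We study this exchange over all penalties that are symmetric and nondecreasing in the magnitudes of the residuals. No separable penalty has both $\beta>\beta_1$ and $\rho>\frac23$. Nonseparable penalties do better for large $m/n$: a two-level $l_1$ penalty beats any given $l_p$ with $p<1$ in both thresholds, and $\rho=0.67$ is compatible with every $\beta<\frac12$. Yet no continuous penalty escapes the exchange. Exceeding $\beta_1$ by a small $\delta$ costs $\Theta(\delta)$ in $\rho$, and as $\beta\to\frac12$ the best $\rho$ has a limit of at most $\frac34$. The impossibility results hold for every $n$ as $m\to\infty$, even if the penalty depends on $A$.
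\end{abstract}

\section{Introduction}
Suppose that $f\in\mathbf{R}^n$ is encoded by an $m\times n$ matrix $A$ and observed as $y=Af+e$, where $e$ is an unknown vector of errors. A standard way to decode is to solve
\begin{equation}\label{eqn:dec}
\min_{x\in\mathbf{R}^n}\Phi(y-Ax).
\end{equation}
We call $\Phi:\mathbf{R}^m\to\mathbf{R}$ a \emph{penalty} if $\Phi(r)$ is invariant under permutations and sign changes of the coordinates and is nondecreasing in each $|r_i|$. It is \emph{separable} if $\Phi(r)=\sum_i\phi(|r_i|)$. We say that $\Phi$ \emph{corrects} $e$ if $f$ is the unique solution of (\ref{eqn:dec}), that is,
\[
\Phi(e+Az)>\Phi(e)\quad\text{for all }z\neq0.
\]

Throughout, $A$ has i.i.d.\ centered Gaussian entries, $0<\beta<\frac12$ and $0<\rho<1$. Independently of $A$, fix a set $T$ of $\lfloor\rho m\rfloor$ indices and a sign for each of them. A penalty is \emph{$(\beta,\rho)$-correcting} if it corrects
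\begin{itemize}
\item[(S)] every $e$ with at most $\beta m$ nonzero entries, and
\item[(W)] every $e$ with support $T$ and the given signs.
\end{itemize}
The pair $(\beta,\rho)$ is \emph{achievable} with $\Phi$ if, for some constant $C$ and $m\geq Cn$, this holds with high probability (w.h.p.), meaning with probability tending to one as $m\to\infty$. The limiting values of $\beta$ and $\rho$ are the strong and weak thresholds.

For $l_1$ decoding \cite{CaT05}, the strong threshold is $\beta_1=0.239\ldots$ \cite{DMT07} and the weak threshold is $1$ \cite{Donoho06}. Wang, Xu and Tang \cite{WXT10} proved that for $l_p$ with $p<1$ the strong threshold increases to $\frac12$ as $p\to0$, while the weak threshold is only $\frac23$. Bounds at other ratios $m/n$ appear in \cite{WXT11,Stojnic13}, and noisy versions in \cite{KP18}. General separable penalties are compared in \cite{MM99,LJG13} for arbitrary errors or supports. Among nonseparable penalties, two-level and sorted $l_1$ were proposed in \cite{HLS15,HSY14}. Tran and Webster \cite{TW17} showed that, under mild conditions, symmetric concave penalties inherit the strong guarantee of $l_1$, and that this inheritance can fail on a fixed support. We know of no earlier result that limits the two thresholds jointly over a general class of penalties.

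We ask whether the loss found in \cite{WXT10} is a defect of $l_p$, or a price that every penalty pays for exceeding $\beta_1$. Let $B(s)$ be the share of the $l_1$ norm of a long Gaussian vector that lies in the largest fraction $s$ of its entries, so that $B(\beta_1)=\frac12$. Our answer has three parts.

First, no separable penalty achieves $\beta>\beta_1$ together with $\rho>\frac23$ (Theorem \ref{thm:sep}). Hence $l_1$ and $l_p$ with $p\to0$ already achieve everything that separable penalties can, up to boundary points.

Second, nonseparable penalties improve both thresholds of $l_p$ at once. A two-level $l_1$ penalty achieves every pair below an explicit curve from $(\beta_1,1)$ to $(\frac12,\frac23)$ (Theorem \ref{thm:two}). Another continuous penalty achieves $(\beta,0.67)$ for any given $\beta<\frac12$ (Theorem \ref{thm:corner}).

Third, for $\beta>\beta_1$, every continuous penalty obeys
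\begin{equation}\label{eqn:outer}
\rho\leq\max\{2-2B(\beta),\ 1-\beta/2\}
\end{equation}
(Corollary \ref{cor:outer}). No concavity, smoothness or homogeneity is assumed. As $\beta\downarrow\beta_1$, this determines the smallest possible $1-\rho$ within a factor of $1.75$. A finer criterion (Theorem \ref{thm:cont}) comes numerically within $0.002$ of the two-level curve, measured in $\beta$, at $\rho=0.95$, $0.9$ and $0.87$. We do not determine the exact boundary for continuous penalties. As in \cite{WXT10}, the results concern global minimizers, and we make no claim about computing them.

The proof of the third part constructs a cycle. Each guarantee forces $\Phi$ to increase along certain moves of the residual. We show that one move of type (S), followed by many small moves of type (W), can bring the residual back below its starting point.

\section{Recovery With Separable Penalties}\label{sec:sep}
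We first fix notation for the whole paper. Rescaling $A$ and changing the signs of its rows, we may assume that its entries are distributed as $G\sim N(0,\pi/2)$ and that the signs on $T$ are positive. Then $X=|G|$ has mean one. Define $q$ by $Pr[X>q(s)]=s$ for $0<s\leq1$, put $q(s)=0$ for $s>1$, and let
\[
B(s)=\int_0^s q(t)\,dt=e^{-q(s)^2/\pi}.
\]
The density of $X$ is decreasing, so $q$ is convex. The function $B$ is concave and equals $1$ on $[1,\infty)$. Thus $bB(s/b)$ is nondecreasing in $b$ and jointly concave in $(s,b)$.

In this section and in Section \ref{sec:cont}, $u$ denotes the first column of $A$ and $T^-=\{i\in T:u_i<0\}$. The impossibility proofs use only this column, so they hold for every $n\geq1$. The next lemma says that for $\rho>\frac23$ a part of $T^-$ suffices to cover the entries of $u$ outside $T$.

\begin{lemma}\label{lem:cover}
Let $\rho>\frac23$. There is a set $J\subseteq T^-$, determined by the signs of $u$, with the following properties w.h.p. We have $|J|=(1-\rho)m+o(m)$ and $J\neq T^-$, and $J$ can be partitioned into sets $C_j$, $j\in T^c$, with
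\[
\sum_{i\in C_j}|u_i|\geq|u_j|.
\]
\end{lemma}
\begin{proof}
Let $k=|T^c|$. Let $J_1$ consist of the first $k$ elements of $T^-$ and $J_2$ of the next $\lceil m^{3/4}\rceil$, and put $J=J_1\cup J_2$. Since $\rho/2>1-\rho$, w.h.p.\ these sets exist and do not exhaust $T^-$. Given the signs, the magnitudes $|u_i|$ are i.i.d.

Put $h=\lceil m^{2/3}\rceil$. By the Dvoretzky--Kiefer--Wolfowitz inequality, w.h.p.\ for every $x$ the numbers of magnitudes at least $x$ in $T^c$ and in $J_1$ differ by at most $h$. So the $(l+h)$-th largest magnitude in $T^c$ is covered by the $l$-th largest in $J_1$, for every $l\leq k-h$. The remaining $h$ magnitudes in $T^c$ are w.h.p.\ at most $\log m$. They are covered by $J_2$, which w.h.p.\ contains $h\lceil\log m\rceil$ magnitudes that are at least $1$. Add the unused elements of $J$ to any one of the sets $C_j$.
\end{proof}

\begin{theorem}\label{thm:sep}
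Let $\beta>\beta_1$ and $\rho>\frac23$. Then w.h.p.\ no separable penalty, continuous or not, is $(\beta,\rho)$-correcting.
\end{theorem}
\begin{proof}
Let $\Lambda$ index the $\lfloor\beta m\rfloor$ largest magnitudes of $u$. Since $B(\beta)>\frac12$, w.h.p.\ $\sum_\Lambda|u_i|>\sum_{\Lambda^c}|u_i|$. Assume this and the conclusion of Lemma \ref{lem:cover}, and suppose that $\sum_i\phi(|r_i|)$ is $(\beta,\rho)$-correcting. We may take $\phi(0)=0$. Define
\[
\Delta(s)=\sup_{x\geq0}\,[\phi(x+s)-\phi(x)].
\]
Then $\Delta\geq\phi$, and $\Delta$ is nondecreasing and subadditive.

For $t>0$ and $x_i\geq0$, let $e_i=-\mathrm{sgn}(u_i)(x_i+t|u_i|)$ on $\Lambda$ and $e_i=0$ elsewhere. By (S), $\Phi(e+tu)>\Phi(e)$. Taking the supremum over the $x_i$ gives
\[
\sum_{\Lambda}\Delta(t|u_i|)\leq\sum_{\Lambda^c}\phi(t|u_i|)\leq\sum_{\Lambda^c}\Delta(t|u_i|).
\]
The first inequality shows that $\Delta$ is finite. By subadditivity, $c=\lim_{s\to\infty}\Delta(s)/s$ exists and is finite. Dividing by $t$ and letting $t\to\infty$ gives $c\sum_\Lambda|u_i|\leq c\sum_{\Lambda^c}|u_i|$, so $c=0$. Hence $\phi(s)=o(s)$, and therefore
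\begin{equation}\label{eqn:flat}
\inf_{x>0}\,[\phi(x+s)-\phi(x)]=0\quad\text{for all }s\geq0.
\end{equation}

Now apply (W) with $e_i=x_i+|u_i|$ on $T^-$, where $x_i\geq0$, and $e_i=x_i>0$ on $T\setminus T^-$. Optimize over the $x_i$ in $\Phi(e+u)>\Phi(e)$. By (\ref{eqn:flat}), Lemma \ref{lem:cover} and subadditivity,
\[
\sum_{T^-}\Delta(|u_i|)\leq\sum_{T^c}\phi(|u_j|)\leq\sum_{J}\Delta(|u_i|).
\]
Since $J\neq T^-$, the function $\Delta$ vanishes at a positive point, and hence everywhere. Then $\Phi$ is constant and corrects nothing, a contradiction.
\end{proof}

Rescaling a penalty to compare it with a power is a known device \cite{MM99,LJG13}. The point here is that the sublinear growth forced by (S) is what defeats (W). The theorem is sharp: $l_1$ achieves every pair with $\beta<\beta_1$, and by \cite{WXT10} every pair with $\rho<\frac23$ is achieved by some $l_p$.

\section{Recovery With Trimmed Penalties}\label{sec:trim}
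In this section we pass the barrier of Theorem \ref{thm:sep} with penalties that treat a residual according to its rank. For $0\leq\gamma<1$, let $R_\gamma(r)$ be the $l_1$ norm of $r$ after its $\lfloor\gamma m\rfloor$ largest magnitudes are removed. This is a continuous, positively homogeneous penalty, $R_0$ is the $l_1$ norm, and
\begin{equation}\label{eqn:dual}
R_\gamma(r)=\max_{\theta\geq0}\Big\{\sum_i\min(|r_i|,\theta)-\theta\lfloor\gamma m\rfloor\Big\}.
\end{equation}
Both the construction and the converse are expressed through
\begin{align*}
M_s(\gamma)&=1-B(\beta)+B(\gamma)-B(\beta+\gamma),\\
M_w(\gamma)&=1-\rho-\tfrac{\rho}{2}B(2\gamma/\rho).
\end{align*}
In particular $M_s(0)=1-2B(\beta)$, $M_s(\beta)=1-B(2\beta)>0$, $M_w(0)=1-\rho$, and $M_w\geq1-\frac32\rho$.

The first lemma is a form of the net argument of \cite{DMT07,WXT10}.

\begin{lemma}\label{lem:net}
For every $\epsilon>0$ there are $C,c>0$ such that, when $m\geq Cn$ and $m$ is large, the following holds with probability at least $1-e^{-cm}$. For every unit vector $z$, every $1$-Lipschitz function $\psi$ and $I\in\{T,T^c\}$,
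\[
\Big|\sum_{i\in I}\psi((Az)_i)-|I|\,E[\psi(G)]\Big|\leq\epsilon m.
\]
\end{lemma}
\begin{proof}
For fixed $z$, the supremum over $\psi$ is $|I|$ times the Wasserstein distance from an empirical law to the law of $G$, so its mean is $o(m)$. It is a $\sqrt m$-Lipschitz function of $Az$. By Gaussian concentration \cite{Ledoux01}, it exceeds $\epsilon m/2$ with probability at most $e^{-c'm}$, where $c'>0$ depends only on $\epsilon$. For large $C$, take a union bound over an $\epsilon/8$-net of the sphere with at most $(1+16/\epsilon)^n$ points. Finally, $\|A\|\leq4\sqrt m$ with probability at least $1-e^{-m/2}$. Passing from the net to the sphere then costs at most $\epsilon m/2$.
\end{proof}

\begin{lemma}\label{lem:margin}
Assume the event of Lemma \ref{lem:net}, and let $w=Az$ with $\|z\|_2=1$. For fixed $\gamma$ and large $m$, the following inequalities hold up to an additive error $O(\epsilon m)$, uniformly in $e$ and $z$.

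(a) If $e$ has at most $\beta m$ nonzero entries and $\beta+\gamma<1$, then
\begin{align*}
R_0(e+w)-R_0(e)&\geq m(1-2B(\beta)),\\
R_\gamma(e+w)&\geq m(1-B(\beta+\gamma)).
\end{align*}

(b) If $e\geq0$ is supported in $T$, and either $\gamma=0$ or $\rho\geq\frac23$, then
\[
R_\gamma(e+w)-R_\gamma(e)\geq mM_w(\gamma).
\]
\end{lemma}
\begin{proof}
By (\ref{eqn:dual}) and Lemma \ref{lem:net}, $R_s(w)=m(1-B(s))+O(\epsilon m)$. Part (a) follows because its two left sides are at least $2R_\beta(w)-R_0(w)$ and $R_{\beta+\gamma}(w)$, respectively.

For (b) with $\gamma=0$, the left side is at least $\sum_{T^c}|w_i|+\sum_Tw_i$, and Lemma \ref{lem:net} applies. Let $\gamma>0$. Let $\theta$ attain the maximum in (\ref{eqn:dual}) for $e$, and use $\theta+\tau$ for $e+w$, where $\tau=q(2\gamma/\rho)$. The left side is then at least
\[
\sum_i\big[\min(|e_i+w_i|,\theta+\tau)-\min(e_i,\theta)\big]-\tau\gamma m.
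\]
The $i$-th term is at least
\[
\begin{cases}
\min(|w_i|,\theta)&\text{if }i\in T^c,\\
\min(w_i,\tau)&\text{if }i\in T,\ w_i\geq0,\\
-\min(|w_i|,\theta)&\text{if }i\in T,\ w_i<0.
\end{cases}
\]
On each of $T$ and $T^c$ this is a $1$-Lipschitz function of $w_i$. Up to $O(\epsilon m)$, we therefore get $m$ times
\[
(1-\tfrac32\rho)E[\min(X,\theta)]+\tfrac\rho2E[\min(X,\tau)]-\tau\gamma.
\]
The first term is at least $1-\frac32\rho$ because $\rho\geq\frac23$. The other two add up to $\frac\rho2(1-B(2\gamma/\rho))$. The total is at least $M_w(\gamma)$.
\end{proof}

For $\beta>\beta_1$ put
\[
\lambda_\beta=\frac{2B(\beta)-1}{1-B(2\beta)},
\]
and let $\rho_-(\beta)$ be the solution $\rho$ of
\begin{equation}\label{eqn:inner}
(1+\lambda_\beta)(1-\rho)=\lambda_\beta\,\tfrac\rho2B(2\beta/\rho).
\end{equation}
The left side decreases in $\rho$ and the right side is nondecreasing. Comparing them at $\frac23$ and at $1$ shows that $\frac23<\rho_-(\beta)<1$. We can now analyze the two-level penalty of \cite{HLS15}.

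\begin{theorem}\label{thm:two}
Let $\beta>\beta_1$ and $\rho<\rho_-(\beta)$. Then $(\beta,\rho)$ is achievable with $\Phi=R_0+\lambda R_\beta$, for every $\lambda>\lambda_\beta$ sufficiently close to $\lambda_\beta$.
\end{theorem}
\begin{proof}
We will correct every $e\geq0$ supported in $T$, so by enlarging $T$ we may assume $\rho\geq\frac23$. By homogeneity it suffices to consider $\|z\|_2=1$. For an error of type (S) we have $R_\beta(e)=0$. By Lemma \ref{lem:margin}, up to $O(\epsilon)$, the quantity $[\Phi(e+Az)-\Phi(e)]/m$ is at least
\[
M_s(0)+\lambda M_s(\beta)\quad\text{or}\quad M_w(0)+\lambda M_w(\beta)
\]
for errors of type (S) or (W), respectively. The first is positive for $\lambda>\lambda_\beta$. The second is positive at $\lambda=\lambda_\beta$ by (\ref{eqn:inner}), hence also for nearby $\lambda$. Take $\epsilon$ small.
\end{proof}

Given $p<1$, choose $\beta$ between the strong threshold of $l_p$ and $\frac12$. Theorem \ref{thm:two} then beats $l_p$ in both thresholds. Its gain over $\frac23$ vanishes as $\beta\to\frac12$, but a different penalty keeps a fixed gain.

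\begin{theorem}\label{thm:corner}
For every $\beta<\frac12$ there are constants $L_1,L_2>0$ such that $(\beta,0.67)$ is achievable with
\[
\Phi=R_0+\min\{32R_{0.345},\,L_1R_\beta\}+L_2R_{0.67}.
\]
\end{theorem}
\begin{proof}
Let $\rho=0.67$, $w=Az$ with $\|z\|_2=1$, and $r=e+w$. Apply Lemma \ref{lem:net} to piecewise linear approximations of indicator functions. For small $\epsilon$ this gives absolute constants $0<\eta<H$ such that
\begin{itemize}
\item at least $0.329m$ indices in $T^c$ have $|w_i|\geq\eta$;
\item at least $0.3m$ indices in $T$ have $w_i\geq\eta$;
\item at most $0.001m$ indices in $T^c$ have $|w_i|\geq H$.
\end{itemize}
Set $L_1=\max\{320H/\eta,\,1/(1-B(2\beta))\}$ and $L_2=2L_1/\eta$. Below we omit the errors $O(\epsilon m)$, which are harmless when $\epsilon$ is chosen last.

If $e$ is of type (S), then $\Phi(e)=R_0(e)$. We have $2B(\frac12)-1<0.594$ and $32(1-B(0.845))>0.605$. So Lemma \ref{lem:margin}(a) gives $\Phi(r)-\Phi(e)\geq0.01m$.

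If $e$ is of type (W), then $R_{0.67}(e)=0$. Also $M_w(0)=0.33$ and $M_w\geq-0.005$. Suppose first that $32R_{0.345}(r)\leq L_1R_\beta(r)$. Then Lemma \ref{lem:margin}(b) gives
\[
\Phi(r)-\Phi(e)\geq(0.33-32\cdot0.005)m>0.
\]

Suppose instead that $32R_{0.345}(r)>L_1R_\beta(r)$. By the first two counts, $r$ has at least $0.629m$ magnitudes that are at least $\eta$, so $R_\beta(r)\geq0.1\eta m$. Hence $R_{0.345}(r)>Hm$, and at least $0.345m$ magnitudes of $r$ exceed $H$. By the third count, at least $0.344m$ of them lie in $T$. With the first count, this gives $0.673m$ magnitudes that are at least $\eta$, so $R_{0.67}(r)\geq0.003\eta m$. Lemma \ref{lem:margin}(b) now gives
\[
\Phi(r)-\Phi(e)\geq(0.33-0.005L_1+0.003\eta L_2)m>0.\qedhere
\]
\end{proof}

Thus the corner $(\frac12,\frac23)$ of the separable region is not optimal among continuous penalties. The next section shows that the other corner $(\beta_1,1)$ is.

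\section{Limits of Recovery With Continuous Penalties}\label{sec:cont}
In this section $\beta\geq\beta_1$ and $\rho>1-\beta/2$, so in particular $\rho>\frac34$. Take $J$ from Lemma \ref{lem:cover}. Let $N=|T\setminus J|$, let $v\in\mathbf{R}^N$ be the restriction of $u$ to $T\setminus J$, and let $P$ be the convex hull of all permutations of $v$. For a penalty $\Phi$ and $x\in\mathbf{R}_+^N$, write $\Psi(x)=\Phi(x,0,\ldots,0)$. Inequalities, maxima and positive parts of vectors are taken entrywise.

A move of type (W) must start from a residual that vanishes on $T^c$, and it destroys these zeros. The first lemma uses $J$ to restore them, so that the move can be repeated indefinitely.

\begin{lemma}\label{lem:flow}
Assume the conclusion of Lemma \ref{lem:cover}, and let $\Phi$ be a continuous penalty satisfying (W). Then for all $x\in\mathbf{R}_+^N$, $b\in P$ and $\kappa>0$,
\[
\Psi(x)\leq\Psi\big((x+\kappa b)_+\big).
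\]
\end{lemma}
\begin{proof}
Define a vector $r\geq0$ on $J\cup T^c$ as follows. For $j\in T^c$ with $C_j=\{i_1,\ldots,i_l\}$, put
\[
r_j=0,\quad r_{i_1}=|u_j|,\quad r_{i_{s+1}}=(r_{i_s}-|u_{i_s}|)_+\quad(s<l).
\]
Let $r'_j=|u_j|$ on $T^c$ and $r'_i=(r_i-|u_i|)_+$ on $J$. The covering property gives $r'_{i_l}=0$. So on each set $\{j\}\cup C_j$, the vector $r'$ is a cyclic shift of $r$.

Let $t>0$, $x\geq0$ and $x+tv\geq0$. Take $e=x$ on $T\setminus J$, $e_i=t\max(r_i,|u_i|)$ on $J$, and $e=0$ on $T^c$. By (W) and continuity, $\Phi(e)\leq\Phi(e+tu)$. We have $e\geq(x,tr)$, and the magnitudes of $e+tu$ are $(x+tv,tr')$. Monotonicity and symmetry therefore give
\begin{equation}\label{eqn:step}
\Phi(x,tr)\leq\Phi(x+tv,tr).
\end{equation}
By symmetry, (\ref{eqn:step}) also holds with $v$ replaced by any of its permutations.

Suppose that $b$ is the average of $h$ permutations of $v$, repetitions allowed, and that $x$ and $x+\kappa b$ have positive entries. Put $t=\kappa/(hl)$ for a large integer $l$, and run through these $h$ permutations $l$ times in (\ref{eqn:step}). All intermediate points lie within $O(1/l)$ of the segment from $x$ to $x+\kappa b$, so their entries are positive. We obtain $\Phi(x,tr)\leq\Phi(x+\kappa b,tr)$. Letting $l\to\infty$, with $m$ fixed, gives $\Psi(x)\leq\Psi(x+\kappa b)$.

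By continuity, this holds for all $b\in P$ whenever $x\geq0$ and $x+\kappa b\geq0$. For general $x\geq0$, apply it to $\max(x,-\kappa b)$, which is at least $x$.
\end{proof}

Next we describe the move of type (S). Let $y_1\geq\cdots\geq y_m$ be the sorted magnitudes of $u$, let $y_i=0$ for $i>m$, and let $k=\lfloor\beta m\rfloor$. Put $\nu=2\rho-1$. Then $N=\nu m+o(m)$ and $\nu>1-\beta>\beta$, so w.h.p.\ $N\geq m-k\geq k$. Define vectors in $\mathbf{R}^N$ by
\begin{align*}
x^0&=(y_1,\ldots,y_k,0,\ldots,0),\\
x^1&=(y_{k+1},\ldots,y_{k+N}),\qquad d=x^0-x^1.
\end{align*}
Let $e=-u$ on the $k$ largest magnitudes of $u$ and $e=0$ elsewhere. The inequality $\Phi(e)<\Phi(e+u)$ required by (S) reads
\begin{equation}\label{eqn:strong}
\Psi(x^0)<\Psi(x^1).
\end{equation}
The next lemma gives a condition under which moves of type (W) undo this move.

\begin{lemma}\label{lem:major}
Suppose that for some $\kappa\geq\frac12$,
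\begin{equation}\label{eqn:crit}
M_s(\gamma)+\kappa M_w(\gamma)<0\quad\text{for all }\gamma\in[0,\beta].
\end{equation}
Then w.h.p.\ there is $b\in P$ with $\kappa b\leq d$.
\end{lemma}
\begin{proof}
It suffices to show that for every $j\leq N$,
\begin{equation}\label{eqn:partial}
\sum_{i\leq j}d^\uparrow_i\geq\kappa\sum_{i\leq j}v^\uparrow_i,
\end{equation}
where $\uparrow$ denotes increasing rearrangement. This is the standard criterion for weak majorization \cite{MOA11}. Indeed, if $d\notin\kappa P+\mathbf{R}_+^N$, separation gives $w\geq0$ with $\langle w,d\rangle<\kappa\min_{b\in P}\langle w,b\rangle$. The rearrangement inequality and summation by parts then contradict (\ref{eqn:partial}).

\emph{Limits of the partial sums.} Put $a=\frac32\rho-1$ and $l=1-2\beta$. The vector $v$ has $\rho m/2+o(m)$ positive entries and $am+o(m)$ negative entries. Given the signs, its magnitudes are i.i.d.\ copies of $X$. Sorted samples converge to their quantile function in $L^1$, in probability. Hence for $j=\lfloor sm\rfloor$ the two sums in (\ref{eqn:partial}), divided by $m$, converge uniformly in probability to continuous functions $D(s)$ and $V(s)$ on $[0,\nu]$. Write $\gamma=\nu-s$. Then
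\[
V(s)=\begin{cases}M_w(\gamma)&\text{if }\gamma\leq\rho/2,\\ -aB(s/a)&\text{if }s\leq a,\end{cases}
\]
and these two ranges cover $[0,\nu]$.

The limiting profile of $d$ is $q(t)-q(t+\beta)$ for $0<t<\beta$, and $-q(t+\beta)$ for $\beta<t<\nu$. The first part is nonnegative, and it is nonincreasing because $q$ is convex. The second part is nonpositive. Using $\nu+\beta>1$, we get
\begin{align*}
D(s)&=-M_s(\gamma)&&\text{if }\gamma\leq\beta,\\
D(s)&\geq-L(s)&&\text{for all }s,
\end{align*}
where $L(s)=B(2\beta+s)-B(2\beta)\leq M_s(\beta)$.

\emph{We claim that $D(s)>\kappa V(s)$ for $0<s\leq\nu$.} For $\gamma\leq\min(\beta,\rho/2)$ this is (\ref{eqn:crit}). For $\beta\leq\gamma\leq\rho/2$, it follows from
\[
D(s)\geq-M_s(\beta)>\kappa M_w(\beta)\geq\kappa M_w(\gamma).
\]

It remains to treat $0<s\leq a$. Let $h(x)=q(1-x)$ on $(0,1)$. At $y=h(x)$ we have
\[
\frac{xh'(x)}{h(x)}=\int_0^1e^{y^2(1-t^2)/\pi}\,dt,
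\]
which increases with $x$. So $h(lx)/h(x)$ decreases in $x$. Normalize $h(lx)$ and $h(x)$ to probability densities on $(0,1)$. The first then gives no more mass than the second to any interval $(x,1)$. At $x=1-s/l$ this says that
\[
L(s)\leq M_s(\beta)B(s/l),
\]
and for $s\geq l$ the two sides are equal.

By (\ref{eqn:crit}), $M_s(\beta)<-\kappa M_w(\beta)\leq\kappa a$. Also $q(2\beta)<1$, because $Pr[X>1]<0.43<2\beta_1$. Convexity of $q$ then gives $M_s(\beta)\leq lq(2\beta)/2<\kappa l$. With $a'=\min(a,l)$, we conclude that
\[
L(s)<\kappa a'B(s/a')\leq\kappa aB(s/a).
\]
This proves the claim.

\emph{Return to finite $m$.} For any fixed $\epsilon>0$, the claim and uniform convergence give (\ref{eqn:partial}) w.h.p.\ for all $j\geq\epsilon m$. For the smaller $j$, note that w.h.p.\ every entry of $d$ is at least $-y_{2k+1}\geq-1$. If $\epsilon$ is small, then w.h.p.\ at least $\epsilon m$ entries of $v$ are below $-2$. Since $\kappa\geq\frac12$, (\ref{eqn:partial}) holds for $j\leq\epsilon m$ as well.
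\end{proof}

We can now close the cycle.

\begin{theorem}\label{thm:cont}
Let $\beta\geq\beta_1$ and $\rho>1-\beta/2$, and suppose that (\ref{eqn:crit}) holds for some $\kappa\geq\frac12$. Then w.h.p.\ no continuous penalty is $(\beta,\rho)$-correcting.
\end{theorem}
\begin{proof}
The events in Lemmas \ref{lem:cover} and \ref{lem:major} do not involve $\Phi$. On them, take $b\in P$ with $x^1+\kappa b\leq x^0$. If a continuous penalty were $(\beta,\rho)$-correcting, then (\ref{eqn:strong}), Lemma \ref{lem:flow} and monotonicity would give
\[
\Psi(x^0)<\Psi(x^1)\leq\Psi\big((x^1+\kappa b)_+\big)\leq\Psi(x^0).\qedhere
\]
\end{proof}

\begin{cor}\label{cor:outer}
If $\beta>\beta_1$ and (\ref{eqn:outer}) fails, then w.h.p.\ no continuous penalty is $(\beta,\rho)$-correcting.
\end{cor}
\begin{proof}
We verify (\ref{eqn:crit}) with $\kappa=1$. The function $g=M_s+M_w$ has derivative
\[
g'(\gamma)=q(\gamma)-q(2\gamma/\rho)-q(\beta+\gamma).
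\]
On $(0,1)$, the function $-sq'(s)=\int_0^\infty e^{-(2q(s)t+t^2)/\pi}dt$ increases with $s$. Hence $q(\gamma)-q(2\gamma/\rho)$ increases on $(0,\rho/2)$, and $g$ is convex there. Beyond $\rho/2$ we have $g'\geq0$. So it suffices to check $\gamma=0$ and $\gamma=\beta$.

First, $g(0)=2-2B(\beta)-\rho<0$. Second,
\[
-g(\beta)=B(2\beta)+\tfrac\rho2B(2\beta/\rho)+\rho-2
\]
increases with $\rho$ and is concave in $(\beta,\rho)$. On the line $\rho=1-\beta/2$, it equals $0.023\ldots$ at $\beta=0.239<\beta_1$ and $\frac18$ at $\beta=\frac12$. It is therefore positive in the whole range.
\end{proof}

We close with three remarks on sharpness. First, as $\beta\downarrow\beta_1$, equation (\ref{eqn:inner}) gives
\[
\frac{1-\rho_-(\beta)}{2B(\beta)-1}\to\frac{B(2\beta_1)}{2(1-B(2\beta_1))}<1.75,
\]
while Corollary \ref{cor:outer} forces $1-\rho\geq2B(\beta)-1$. Since $B'(\beta_1)>0$, the least possible loss in the weak threshold is $\Theta(\beta-\beta_1)$.

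Second, the condition $\rho<\rho_-(\beta)$ of Theorem \ref{thm:two} says that no $\kappa>0$ makes $M_s+\kappa M_w$ nonpositive at both $\gamma=0$ and $\gamma=\beta$. Criterion (\ref{eqn:crit}) adds the intermediate values of $\gamma$, and these matter little. Numerical evaluation of the two conditions gives the following values, which are not used in any proof.
\begin{center}
\begin{tabular}{l|ccc}
$\rho$&0.95&0.90&0.87\\ \hline
achievable $\beta$ (Theorem \ref{thm:two})&0.249&0.261&0.269\\
impossible $\beta$ (Theorem \ref{thm:cont})&0.251&0.262&0.270\\
$\kappa$ used in (\ref{eqn:crit})&0.600&0.645&0.673
\end{tabular}
\end{center}
For smaller $\rho$ the requirement $\rho>1-\beta/2$ takes over and a wider gap remains. In the limit $\beta\to\frac12$, we know only that the best weak threshold lies in $[0.67,0.75]$.

Third, continuity cannot be dropped from Theorem \ref{thm:cont}. Let $\Phi(r)=0$ if $r$ has at most $\beta m$ nonzero entries, and $\Phi(r)=R_0(r)$ otherwise. Take $m/n$ large and $z\neq0$. For $e$ of type (S), Lemma \ref{lem:margin}(a) gives $R_\beta(e+Az)>0$, so $\Phi(e+Az)>0=\Phi(e)$. For $e$ of type (W), Lemma \ref{lem:net} shows that $e+Az$ has more than $m/2$ nonzero entries. Lemma \ref{lem:margin}(b) then gives $\Phi(e+Az)>R_0(e)\geq\Phi(e)$. This discontinuous penalty thus achieves any given pair with $\beta<\frac12$ and $\rho<1$. The trade-off is a limit on minimizing a separable or continuous penalty, and not on decoding in general.

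\end{document}
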